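# Optimal Growth Rates of the Gradient Lipschitz Constant for Calibrating Covariate-Dependent Markov Chains to Prevalence Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain models of disease progression can be calibrated to prevalence data by applying first order methods to a least squares objective. The guarantees for these methods depend on the Lipschitz constant $L$ of the gradient. For covariate-dependent chains with $n$ states, horizon $T$, and covariates of norm at most one, Eskandari et al. gave a bound of order $n^3T^3$. Under their assumption on the transition functions, we determine the worst-case growth of $L$ in two senses. Let $\tau\le T$ be the number of observation times. First, $L\le120\,\tau T^{2/3}$ for every transition diagram, and sufficiently large complete diagrams attain this bound up to an absolute constant. Second, for a given diagram, $L$ is at most $\tau(1+\ln T/(\kappa+1))^{2\kappa}$ up to a factor $e^{O(\kappa+1)}$, where $\kappa$ is an explicit integer determined by the communicating classes. Every diagram with all self-transitions and at least one other transition admits an instance that attains this second bound up to such a factor. In particular, $L=O(\tau)$ for progressive disease models, whatever the horizon and the number of states.

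## 1 Introduction

Health studies often describe the course of a disease by a Markov chain whose transition probabilities change with covariates, such as prescribing rates. The parameters are chosen so that the chain reproduces the observed proportions of a population in different states. Eskandari et al. [8] cast this task as a non-convex least squares problem and solved it with first order methods. Their main theoretical result, Proposition 4.3, bounds the Lipschitz constant $L$ of the gradient.

The size of $L$ determines the standard convergence guarantee. For a nonnegative objective $f$, gradient descent from $\beta^{(0)}$ with step size $1/L$ finds a point with gradient norm at most $\delta$ within $\lceil2Lf(\beta^{(0)})/\delta^2\rceil$ iterations. The bound of [8] is cubic in both the number of states and the horizon. We ask how large $L$ can actually be, and which features of the transition diagram make it large.

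### 1.1 Model and calibration problem

We use the covariate-dependent discrete-time Markov chain (CD-DTMC) model of [8]. The transition diagram is a directed graph $G=(S,A)$ on $S=[n]$ in which every state has an outgoing transition. A subset $A_c\subseteq A$ is covariate-dependent. Each $ij\in A_c$ has coefficients $\beta_{ij}\in\mathbb R^{d_{ij}}$, covariates $x_{ij}^{(t)}\in\mathbb R^{d_{ij}}$ for $t\in[T]$, and a transition function $g_{ij}:\mathbb R\to\mathbb R_{>0}$. The vectors $\beta,x^{(t)}\in\mathbb R^d$ collect these blocks. Every other transition has a fixed weight $\hat p_{ij}>0$. The weights and transition matrices are

$$
w_{ij}^{(t)}=\begin{cases}g_{ij}(\beta_{ij}^\top x_{ij}^{(t)})&ij\in A_c\\ \hat p_{ij}&ij\in A\setminus A_c\\0&ij\notin A,\end{cases}
\qquad
P_t(i,j)=\frac{w_{ij}^{(t)}}{\sum_l w_{il}^{(t)}}.
$$

Given an initial distribution $\hat p^{(0)}$, the state $X_t$ has distribution $p^{(t)}(\beta)=P_t^\top\cdots P_1^\top\hat p^{(0)}$. Given targets $\hat p_i^{(t)}\in[0,1]$ indexed by $D\subseteq S\times[T]$, the objective is

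$$
f(\beta)=\sum_{(i,t)\in D}\big(p_i^{(t)}(\beta)-\hat p_i^{(t)}\big)^2 .
$$

Let $L$ be the smallest Euclidean Lipschitz constant of $\nabla f$ on $\mathbb R^d$. Let $\tau$ be the number of distinct times in $D$, and put $R:=\max_{ij,t}\|x_{ij}^{(t)}\|_2$.

### 1.2 The existing bound

Assuming $|g_{ij}'|\le g_{ij}$ and $|g_{ij}''|\le g_{ij}$, Proposition 4.3 of [8] states that $L\le6n^3\sum_{t\in[T]}t^2\|x^{(t)}\|_1^2$. Its proof bounds the derivatives of earlier transition matrices by the covariates at time $t$. The following example shows that a correction is needed when the covariates shrink over time.

**Example 1.1.** Let $n=2$, $A=\{11,12,22\}$, $A_c=\{11\}$, $g_{11}=\exp$, and $\hat p_{12}=1/T$. Start in state 1, and let $x^{(1)}=1$ and $x^{(t)}=0$ for $t>1$. Then

$$p_1^{(t)}(\beta)=\frac{e^\beta}{e^\beta+1/T}\,(1+1/T)^{1-t}.$$

At $\beta=-\ln T$ each of these outputs has derivative at least $1/(4e)$. Using their values there as targets gives $f''(-\ln T)\ge T/(8e^2)$, while the stated constant is 48.

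We therefore compare with the bound of [8] after replacing each $\|x^{(t)}\|_1$ by $R_1:=\max_t\|x^{(t)}\|_1\ge R$. It then has order $n^3T^3R_1^2$. For the opioid use disorder (OUD) model of [8], where $n=7$, $T=144$, and $\tau=12$, it exceeds $2\cdot10^9R_1^2$.

### 1.3 Summary of approach and main contributions

The upper bounds below use only the assumption $|g_{ij}'|,|g_{ij}''|\le g_{ij}$. They require no mixing condition and no lower bound on the transition probabilities.

**A bound for all diagrams.** Theorem 3.1 shows that $L\le120\,\tau T^{2/3}R^2$. When all times are observed, this replaces $n^3T^3$ by $T^{5/3}$. For the OUD model it gives $L<4\cdot10^4R^2$.

**A bound for each diagram.** A *class* is a strongly connected component of $G$. It is *closed* if no transition leaves it, and *open* otherwise. Define

$$
\kappa=\kappa(G):=\max\Big(\{0\}\cup\{|C|-1:C\text{ open}\}\cup\{|C|-2:C\text{ closed}\}\Big).
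$$

Theorem 4.1 shows that $L$ is at most

$$\tau R^2\Big(1+\frac{\ln T}{\kappa+1}\Big)^{2\kappa}\tag{1}$$

times $e^{O(\kappa+1)}$. The number of classes does not enter.

**Matching instances.** Theorem 5.1 shows that the first bound is attained up to an absolute constant on complete diagrams with $n\ge T^{1/3}+3$. It also shows that (1) is attained up to $e^{O(\kappa+1)}$ on every diagram that has all self-transitions and at least one other transition. For each such diagram, the worst case is thus $\Theta_\kappa(\tau R^2(\ln T)^{2\kappa})$ for $T\ge2$. These instances make all transitions covariate-dependent, and they can use any of the three transition functions proposed in [8].

### 1.4 Related work

**Policy gradient methods.** Smoothness bounds for parametrized Markov chains are standard in reinforcement learning [1]. Orthogonality of the one-step scores improves their dependence on the horizon [14]. In the present setting, that argument yields order $\tau TR^2$. Theorem 3.1 is smaller by a factor of order $T^{1/3}$.

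**Branching programs.** A read-once branching program of width $n$ and length $T$ with random input is a time-inhomogeneous Markov chain. Following Brody and Verbin [4], Steinberger [11] bounded its sensitivity to the bias of the input by $O(\log T)^{n-2}$; see also [7, 12]. Chattopadhyay et al. [5] bounded its Fourier mass at level $j$ by $(\log T)^{O(nj)}$. These are the closest precedents for Theorem 4.1, and for a strongly connected diagram with $n\ge2$, $\kappa$ is Steinberger's exponent $n-2$. Those bounds depend on the total number of states. We find the second-order exponent for each diagram, remove all dependence on the number of classes, and obtain the denominator $\kappa+1$ in (1). Our lower bound embeds the alternating AND–OR construction of [2, 4] in a prescribed diagram.

**Potential and energy arguments.** The proof of Proposition 3.1 adapts the two potentials, second moment and spread, that Paterson et al. [10] used for the maximum overhang problem. The exponent $1/3$ also marks a memory threshold in the coin problem [3]. In Proposition 4.1 we first bound a sum of powers independently of the horizon and then optimize the power. Chazelle [6] uses this strategy for averaging systems whose nonzero weights are bounded below.

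### 1.5 Organization

Section 2 reduces the problem to bounding a weighted variation. Sections 3 and 4 give the two upper bounds, and Section 5 gives the lower bounds. Section 6 discusses limitations and open questions. The longer proofs are in the appendices.

## 2 Transition functions and a reduction

We make the same assumption as [8, Assumption 2.2].

**Assumption 2.1.** *Each $g_{ij}$ is twice differentiable, with $|g_{ij}'|\le g_{ij}$ and $|g_{ij}''|\le g_{ij}$.*

It holds for the logistic function $\ln(1+e^z)$, the sigmoid function $1/(1+e^{-z})$, and the exponential function [8, Proposition 2.1].

**Directional derivatives.** If $R=0$, then $f$ is constant. Otherwise, dividing the covariates by $R$ divides $L$ by $R^2$, so we assume $R=1$ in all auxiliary statements and proofs. Fix $\beta$ and a unit vector $u\in\mathbb R^d$. Dots denote derivatives at $\beta$ in the direction $u$. Put $\epsilon_i:=\max_{j:ij\in A_c}\|u_{ij}\|_2$, with an empty maximum equal to zero. Different transitions have different coefficient blocks, so

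$$\sum_{i\in S}\epsilon_i^2\le1.\tag{2}$$

For $h\in\mathbb R^n$, define

$$\omega_t(h,i):=\tfrac12\sum_{j,l}P_t(i,j)P_t(i,l)\,|h(j)-h(l)|.$$

This is a seminorm in $h$ that vanishes on constants. By the triangle inequality,

$$\omega_t(h,i)\le\sum_jP_t(i,j)|h(j)-c|\quad\text{for all }c\in\mathbb R.\tag{3}$$

**Proposition 2.1.** *Under Assumption 2.1, $|(\dot P_th)(i)|\le2\epsilon_i\,\omega_t(h,i)$ and $|(\ddot P_th)(i)|\le6\epsilon_i\,\omega_t(h,i)$.*

*Proof.* See Appendix A. □

**Weighted variation.** Fix $N\in[T]$, and let $\mathbb E_{s,i}$ refer to the chain started in state $i$ at time $s$. A sequence of vectors $W=(W_0,\dots,W_N)$ is *superharmonic* if $W_{t-1}\ge P_tW_t$ for all $t$, and *harmonic* if equality holds. The process $W_t(X_t)$ is then a supermartingale or a martingale, respectively. Define the seminorm

$$\mathcal V(W):=\max_{s,i}\ \mathbb E_{s,i}\sum_{t=s+1}^N\epsilon_{X_{t-1}}\,\omega_t(W_t,X_{t-1}).$$

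For $h\in[0,1]^n$, let $V_t:=P_{t+1}\cdots P_Nh$. This sequence is harmonic with values in $[0,1]$.

**Proposition 2.2.** *Suppose that Assumption 2.1 holds and $B\ge1$. If $\mathcal V(V)\le B$ and $\mathcal V(\dot V)\le4B^2$ for all choices of $\beta,u,N,h$, then $L\le120\,\tau B^2$.*

*Proof.* See Appendix A. □

To control $\dot V$, put $b_t:=\dot P_tV_t$ and write $b_t^\pm$ for its positive and negative parts. For $J\subseteq[N]$, let

$$W^{J,\pm}_s(i):=\mathbb E_{s,i}\sum_{t\in J,\ t>s}b_t^\pm(X_{t-1}).$$

These sequences are superharmonic, because $W^{J,\pm}_{t-1}=\mathbf 1\{t\in J\}b_t^\pm+P_tW^{J,\pm}_t$. We have $\dot V_{t-1}=b_t+P_t\dot V_t$ and $\dot V_N=0$. Together with Proposition 2.1, this gives

$$\dot V=W^{[N],+}-W^{[N],-},\qquad0\le W^{[N],\pm}\le2\mathcal V(V).\tag{4}$$

## 3 Lipschitz continuity of the gradient for all diagrams

We first bound the weighted variation without using the diagram. The proof tracks two bounded quantities: a second moment of $W_t(X_t)$, and the expected minimum of two independent copies of it. Each step changes both monotonically, and Hölder's inequality combines the two resulting estimates.

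**Proposition 3.1.** *If $W$ is superharmonic with values in $[0,1]$, then $\mathcal V(W)\le T^{1/3}$.*

*Proof.* See Appendix B. □

**Theorem 3.1.** *Under Assumption 2.1, $L\le120\,\tau T^{2/3}R^2$.*

*Proof.* Proposition 3.1 gives $\mathcal V(V)\le T^{1/3}$. Applying it to the two rescaled sequences in (4) gives $\mathcal V(\dot V)\le4T^{2/3}$. Now use Proposition 2.2 with $B=T^{1/3}$. □

## 4 Lipschitz continuity of the gradient for a given diagram

While the chain stays in a class $C$, the process $W_t(X_t)$ has at most $|C|$ possible values at each time. We show that this limits its variation.

**Processes of bounded width.** All probability spaces below are finite, and outcomes of probability zero are discarded. Let $(\mathcal F_t)$ be a filtration with $\mathcal F_0$ trivial, and let $\sigma\le T$ be a stopping time. An adapted process $Y$ has *width at most $k$ on $[0,\sigma]$* if, for every $t\ge1$, the variable $Y_t$ takes at most $k$ values on $\{t<\sigma\}$. The terminal value is unrestricted. For stopping times $\rho\le\sigma$, width on $[\rho,\sigma]$ is defined in the same way, after conditioning on each atom of $\mathcal F_\rho$ and shifting time by $\rho$.

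**Proposition 4.1.** *Let $Y$ be a supermartingale with values in $[0,1]$ and width at most $k$ on $[0,\sigma]$, where $k\ge1$. Put $\phi(y):=1/(1+y)$ and $K_k:=2500^k(1+(\ln T)/k)^{k-1}$. Then*

$$\mathbb E\sum_{t=1}^\sigma|Y_t-Y_{t-1}|\le2K_k\big(\mathbb E[\phi(Y_\sigma)-\phi(Y_0)]\big)^{1/2}\le2K_k.$$

*Proof.* See Appendix C. □

**The bound on $L$.** The square root in Proposition 4.1 lets us sum over the open classes by Cauchy–Schwarz and (2), with no dependence on their number. In a closed class we gain one more state. We divide time into periods during which the range of $V_t$ changes by at most a factor of two. In each period, a path splits into a bounded expected number of pieces, each of which avoids some state at every interior time. Decomposing $\dot V$ over the same periods preserves this gain at second order.

**Theorem 4.1.** *Under Assumption 2.1, with $\kappa=\kappa(G)$,*

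$$L\le10^5\cdot2500^{2(\kappa+1)}\,\tau R^2\Big(1+\frac{\ln T}{\kappa+1}\Big)^{2\kappa}.$$

*Proof.* See Appendix C. □

A diagram is *progressive* if its only directed cycles are self-transitions. Such a diagram has $\kappa=0$.

**Corollary 4.1.** *Under Assumption 2.1, every instance on a progressive diagram has $L=O(\tau R^2)$, with an absolute implied constant.*

## 5 Worst-case calibration instances

Covariates can switch transitions almost completely on or off. We use them to make the chain run a small program that repeatedly tosses one coin, whose bias depends on a single coefficient. On a complete diagram, the program simulates a random walk. On a general diagram, it performs nested repeated trials within a class that attains $\kappa$.

**Theorem 5.1.** *Let $1\le\tau\le T$, and let $g$ be the logistic, sigmoid, or exponential function. In each case below there is an instance on $G$ with horizon $T$, $\tau$ observation times, $R=1$, $A_c=A$, and all $g_{ij}=g$, that satisfies the stated bound.*

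1. *If $A=S\times S$ and $n\ge T^{1/3}+3$, then $L\ge\tau T^{2/3}/6400$.*
2. *If $G$ has all self-transitions and at least one other transition, then*
$$L\ge10^{-5}\,64^{-\kappa}\,\tau\Big(1+\frac{\ln T}{\kappa+1}\Big)^{2\kappa}.$$

*In both cases, the bound holds for the Hessian norm at a point where $f=0$.*

*Proof.* See Appendix D. □

**Remark 5.1.** For the diagrams in part 2, the worst-case ratio $L/(\tau R^2)$ is bounded in $T$ exactly when every open class has one state and every closed class has at most two. In the OUD diagram of [8], the five living states form an open class. Hence $\kappa=4$, and the worst case over instances on this diagram is $\Theta(\tau R^2\ln^8T)$.

## 6 Discussion

Under Assumption 2.1, the worst-case Lipschitz constant over all diagrams has order $\tau T^{2/3}R^2$. For a fixed diagram, the factor $T^{2/3}$ can be replaced by a power of $\ln T$ determined by its communicating classes. We have not optimized the constants. At the size of the OUD study, Theorem 3.1 gives the smaller numerical bound.

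Two questions remain.

**Large classes.** The upper and lower bounds for a given diagram differ by $e^{O(\kappa+1)}$. They do not determine the power of $T$ when $\kappa$ is of order $\ln T$ or larger.

**Prescribed fixed transitions.** The upper bounds hold for every $A_c$, but the lower bounds take $A_c=A$. If the fixed transitions and their weights are prescribed, the exponent may be smaller than $2\kappa$. It would be useful to determine it.

## A Proofs for Section 2

*Proof of Proposition 2.1.* Fix $i$ and $t$. For $ij\in A$, write $P_j=P_t(i,j)$, $\alpha_j=\dot w_{ij}^{(t)}/w_{ij}^{(t)}$, and $\gamma_j=\ddot w_{ij}^{(t)}/w_{ij}^{(t)}$. Assumption 2.1 gives $|\alpha_j|\le\epsilon_i$ and $|\gamma_j|\le\epsilon_i^2$. Let a bar denote the average with weights $P_j$. Differentiating the identity $w_{ij}^{(t)}=P_j\sum_lw_{il}^{(t)}$ twice gives

$$\dot P_j=P_j(\alpha_j-\bar\alpha),\qquad\ddot P_j=P_j(\zeta_j-\bar\zeta),\qquad\zeta_j:=\gamma_j-2\bar\alpha\alpha_j.$$

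Here $|\zeta_j|\le3\epsilon_i^2\le3\epsilon_i$. For any numbers $c_j$,

$$\Big|\sum_jP_j(c_j-\bar c)h(j)\Big|=\tfrac12\Big|\sum_{j,l}P_jP_l(c_j-c_l)(h(j)-h(l))\Big|\le2\max_j|c_j|\;\omega_t(h,i).$$

Take $c=\alpha$ and $c=\zeta$. □

*Proof of Proposition 2.2.* By (4), $|\dot V_0(i)|\le2B$. Differentiating $V_{t-1}=P_tV_t$ twice and iterating gives

$$\ddot V_0(i)=\mathbb E_{0,i}\sum_{t=1}^N(\ddot P_tV_t+2\dot P_t\dot V_t)(X_{t-1}).$$

By Proposition 2.1, $|\ddot V_0(i)|\le6\mathcal V(V)+4\mathcal V(\dot V)\le22B^2$.

We have $h^\top p^{(N)}=V_0^\top\hat p^{(0)}$. A vector $z$ whose entries sum to zero satisfies $\|z\|_1=2\max_{h\in[0,1]^n}h^\top z$. Hence $\|\dot p^{(N)}\|_1\le4B$ and $\|\ddot p^{(N)}\|_1\le44B^2$ for every $N\in[T]$. Each residual has absolute value at most one, so

$$|\ddot f|\le2\sum_{(i,t)\in D}\big((\dot p_i^{(t)})^2+|\ddot p_i^{(t)}|\big)\le2\tau(16+44)B^2.$$

The function $f$ is twice differentiable, so its Hessian is symmetric. Since $\beta$ and $u$ were arbitrary, the Hessian has norm at most $120\tau B^2$ everywhere. The mean value inequality completes the proof. □

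## B Proofs for Section 3

*Proof of Proposition 3.1.* Fix a starting time $s$ and a starting state. For $t>s$, put $m_{t,i}=\mathbb P(X_{t-1}=i)$ and $\omega_{t,i}=\omega_t(W_t,i)$. Let $Y_t=W_t(X_t)$.

Given $X_{t-1}=i$, the variance of $Y_t$ is at least $\omega_{t,i}^2$ by (3), and the mean of $1-Y_t$ is at least $1-Y_{t-1}\ge0$. Thus

$$\mathbb E(1-Y_t)^2\ge\mathbb E(1-Y_{t-1})^2+\sum_im_{t,i}\omega_{t,i}^2.$$

Summing over $t$ gives $\sum_{t,i}m_{t,i}\omega_{t,i}^2\le1$.

Next, let $(X',Y')$ be an independent copy of $(X,Y)$. Given $X_{t-1}=i$ and $X_{t-1}'=i'$, the mean of $\min(Y_t,Y_t')$ is at most $\min(W_{t-1}(i),W_{t-1}(i'))$. If $i=i'$, this mean equals $(P_tW_t)(i)-\omega_{t,i}$, because $\min(a,b)=(a+b-|a-b|)/2$. Hence

$$\mathbb E\min(Y_t,Y_t')\le\mathbb E\min(Y_{t-1},Y_{t-1}')-\sum_im_{t,i}^2\omega_{t,i},$$

and so $\sum_{t,i}m_{t,i}^2\omega_{t,i}\le1$. Hölder's inequality and (2) now give

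$$\sum_{t,i}\epsilon_im_{t,i}\omega_{t,i}\le\Big(\sum_{t,i}\epsilon_i^3\Big)^{1/3}\Big(\sum_{t,i}m_{t,i}\omega_{t,i}^2\Big)^{1/3}\Big(\sum_{t,i}m_{t,i}^2\omega_{t,i}\Big)^{1/3}\le T^{1/3}.\qquad\square$$

## C Proofs for Section 4

For a martingale $M$, write $M^*=\max_{t\le\sigma}|M_t-M_0|$. For $1<q\le2$, Doob's maximal inequality [13] gives

$$\mathbb E(M^*)^q\le\Big(\frac q{q-1}\Big)^q\,\mathbb E|M_\sigma-M_0|^q\le\frac4{q-1}\,\mathbb E|M_\sigma-M_0|^q.\tag{5}$$

The second inequality holds because $q^q/(q-1)^{q-1}$ is increasing and equals 4 at $q=2$.

Our first lemma cuts a martingale into pieces of smaller width.

**Lemma C.1.** *Let $1<q\le2$ and $k\ge1$, and let $M$ be a martingale of width at most $k$ on $[0,\sigma]$. There are stopping times $0=\rho_0\le\dots\le\rho_T=\sigma$ such that $M$ has width at most $k-1$ on each $[\rho_{l-1},\rho_l]$, and*

$$\mathbb E\sum_l|M_{\rho_l}-M_{\rho_{l-1}}|^q\le224\,\mathbb E(M^*)^q.$$

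*Proof.* We may assume $\sigma\ge1$.

**Step 1.** Suppose first that $|M_t|\le r$ for $0\le t<\sigma$, where $r$ is a constant. Put $\Lambda=\max(r,|M_\sigma|)$. We prove the statement with right-hand side $28\,\mathbb E\Lambda^q$.

Whenever $\mathbb P(\sigma>t)>0$, let $c_t=\mathbb E[M_t\mid\sigma>t]$. For such $t\ge1$, the martingale property gives $\mathbb E[(M_t-c_{t-1})\mathbf 1\{\sigma\ge t\}]=0$. Equivalently,

$$\mathbb P(\sigma>t)(c_t-c_{t-1})=-\mathbb E[(M_\sigma-c_{\sigma-1})\mathbf 1\{\sigma=t\}].$$

Therefore

$$\mathbb E\sum_{1\le t<\sigma}|c_t-c_{t-1}|\le\eta:=\mathbb E|M_\sigma-c_{\sigma-1}|\le2\,\mathbb E\Lambda.\tag{6}$$

Set $Z_t=M_t-c_t$ for $t<\sigma$, and $Z_\sigma=M_\sigma-c_{\sigma-1}$. Note that $Z_0=0$. Call $t$ a *crossing* if $1\le t<\sigma$ and $Z_{t-1}Z_t\le0$. Let $\rho_l$ be the $l$-th crossing, or $\sigma$ if there are fewer than $l$.

If $\rho_{l-1}<t<\rho_l$, then $Z_t$ has the same nonzero sign as $Z_{\rho_{l-1}}$. The number $c_t$ is an average of the at most $k$ values of $M_t$ on $\{t<\sigma\}$. So at most $k-1$ of those values lie strictly on a given side of $c_t$. This proves the width claim.

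To bound the increments we use a discrete Tanaka formula. With $\operatorname{sgn}0=0$, define for $1\le t\le\sigma$

$$\lambda_t:=|Z_t|-|Z_{t-1}|-\operatorname{sgn}(Z_{t-1})(Z_t-Z_{t-1})=|Z_t|-\operatorname{sgn}(Z_{t-1})Z_t.$$

Then $\lambda_t\ge0$, and $\lambda_t\ge|Z_t|$ at a crossing. The sum $\sum_{t\le\sigma}\operatorname{sgn}(Z_{t-1})(M_t-M_{t-1})$ has mean zero. Thus (6) gives $\mathbb E\sum_t\lambda_t\le\mathbb E|Z_\sigma|+\eta=2\eta$. By the triangle inequality,

$$\mathbb E\sum_l|M_{\rho_l}-M_{\rho_{l-1}}|\le2\,\mathbb E\sum_t\lambda_t+\mathbb E|Z_\sigma|+\mathbb E\sum_{1\le t<\sigma}|c_t-c_{t-1}|\le6\eta\le12\,\mathbb E\Lambda.$$

The increment that reaches time $\sigma$ has size at most $2\Lambda$, and all others have size at most $2r$. The expected sum of $q$-th powers is therefore at most $12(2r)^{q-1}\mathbb E\Lambda+4\,\mathbb E\Lambda^q\le28\,\mathbb E\Lambda^q$.

**Step 2.** In general, subtract a constant so that $M_0=0$. Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first $t>\sigma_j$ with $|M_t|>2|M_{\sigma_j}|$, capped at $\sigma$. On each atom of $\mathcal F_{\sigma_j}$ with $\sigma_j<\sigma$, apply Step 1 to $[\sigma_j,\sigma_{j+1}]$ with $r=2|M_{\sigma_j}|$. List all the resulting stopping times in increasing order.

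The corresponding variables $\Lambda_j=\max(2|M_{\sigma_j}|,|M_{\sigma_{j+1}}|)$ are at most $2M^*$. If $\sigma_{j+1}<\sigma$, then $\Lambda_j=|M_{\sigma_{j+1}}|\le\Lambda_{j+1}/2$. Hence $\sum_{j:\sigma_j<\sigma}\Lambda_j^q\le2(2M^*)^q\le8(M^*)^q$. This gives the constant $28\cdot8=224$. □

**Lemma C.2.** *If a martingale $M$ has width at most $k$ on $[0,\sigma]$, where $k\ge1$, then*

$$\mathbb E\sum_{t=1}^\sigma|M_t-M_{t-1}|\le\tfrac12K_k\big(\mathbb E(M_\sigma-M_0)^2\big)^{1/2}.$$

*Proof.* Let $0<s\le1$, $q=1+s$, and $Q=\mathbb E\sum_{t\le\sigma}|M_t-M_{t-1}|^q$. We claim that every martingale of width at most $k$ satisfies

$$Q\le(896/s)^k\,\mathbb E|M_\sigma-M_0|^q\qquad(k\ge0),\tag{7}$$

$$Q\le224\,(896/s)^{k-1}\,\mathbb E(M^*)^q\qquad(k\ge1).\tag{8}$$

Width zero means $\sigma\le1$, so (7) holds for $k=0$. Applying (7) for $k-1$ conditionally to each piece in Lemma C.1 gives (8) for $k$. Then (5) gives (7) for $k$. This proves the claim.

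Choose $s=(1+(\ln T)/k)^{-1}$, so that $T^s\le e^k$. Hölder's inequality, (8), and (5) with exponent 2 give

$$\mathbb E\sum_{t\le\sigma}|M_t-M_{t-1}|\le T^{s/q}Q^{1/q}\le224\,e^k(896/s)^{k-1}\|M^*\|_{L^2}\le\tfrac12(896e)^ks^{1-k}\|M_\sigma-M_0\|_{L^2}.$$

Finally, $896e<2500$. □

*Proof of Proposition 4.1.* We use Doob's change of measure for the positive supermartingale $H=1+Y\in[1,2]$. View the atoms of the filtration, up to time $\sigma$, as the nodes of a tree. Multiply the probability of each step from time $t-1$ to time $t$ by $H_t/H_{t-1}$. At each node the new probabilities sum to at most one. Send the remaining probability to a new leaf. Under the resulting law $\tilde{\mathbb P}$, the probability of an original node at time $t$ has been multiplied by $H_t/H_0$.

Let $M=1/H$ at the original nodes and $M=0$ at the new leaves. Then $M$ is a $\tilde{\mathbb P}$-martingale. It has width at most $k$ up to the time $\tilde\sigma$ at which a leaf is reached. Moreover,

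$$\tilde{\mathbb E}\sum_{t\le\tilde\sigma}|M_t-M_{t-1}|\ge\mathbb E\sum_{t\le\sigma}\frac{|H_t-H_{t-1}|}{H_0H_{t-1}}\ge\frac14\,\mathbb E\sum_{t\le\sigma}|Y_t-Y_{t-1}|,$$

$$\tilde{\mathbb E}(M_{\tilde\sigma}-M_0)^2=\frac1{H_0}\,\mathbb E\Big[\frac1{H_\sigma}-\frac1{H_0}\Big]\le\mathbb E[\phi(Y_\sigma)-\phi(Y_0)].$$

The result follows from Lemma C.2. □

We now return to the chain. Put $k=\kappa+1$ and $K=K_k$. Open classes have at most $k$ states, and closed classes have at most $k+1$.

Define $\mathcal V_o$ like $\mathcal V$, keeping only the terms in which $X_{t-1}$ lies in an open class. For a closed class $C$ and $J\subseteq[N]$, define

$$\mathcal V_{C,J}(W):=\max_{s,\ i\in C}\ \mathbb E_{s,i}\sum_{t\in J,\ t>s}\omega_t(W_t,X_{t-1}).$$

This seminorm depends only on the values $W_t(i)$ with $t\in J$ and $i\in C$. A path enters at most one closed class. Conditioning on the time and state of entry, and using $\epsilon_i\le1$, gives

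$$\mathcal V(W)\le\mathcal V_o(W)+\max_{C\text{ closed}}\mathcal V_{C,[N]}(W).\tag{9}$$

Also, if $Y_t=W_t(X_t)$ and $\rho\le\sigma$ are stopping times, then (3) with $c=Y_{t-1}$ gives

$$\mathbb E\sum_{\rho<t\le\sigma}\omega_t(W_t,X_{t-1})\le\mathbb E\sum_{\rho<t\le\sigma}|Y_t-Y_{t-1}|.\tag{10}$$

**Lemma C.3.** *If $W$ is superharmonic with values in $[0,1]$, then $\mathcal V_o(W)\le2K$.*

*Proof.* Fix a starting time and state. For each class $C$, put $\epsilon_C=\max_{i\in C}\epsilon_i$ and

$$\Delta_C=\mathbb E\sum_t\mathbf 1\{X_{t-1}\in C\}\big(\phi(Y_t)-\phi(Y_{t-1})\big).$$

Since $\phi$ is convex and decreasing, $\phi(Y)$ is a submartingale. Hence $\Delta_C\ge0$. By telescoping, $\sum_C\Delta_C\le1$.

A path never returns to a class it has left. The times $t$ with $X_{t-1}\in C$ therefore form an interval $(\rho,\sigma]$, where $\rho$ and $\sigma$ are the entry and exit times, capped at $N$. If $C$ is open, $Y$ has width at most $k$ on $[\rho,\sigma]$. By (10), Proposition 4.1 conditional on $\mathcal F_\rho$, and Jensen's inequality, $C$ contributes at most $2K\epsilon_C\sqrt{\Delta_C}$. Sum over $C$ using Cauchy–Schwarz and (2). □

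For a fixed closed class $C$, write $\operatorname{osc}h=\max_Ch-\min_Ch$.

**Lemma C.4.** *Let $C$ be closed, let $N'\le N$ and $a>0$, and let $(U_0,\dots,U_{N'})$ be harmonic with $\operatorname{osc}U_{N'}\le a$. For $j\ge0$, put*

$$J_j=\{t\in[N']:2^{-j-1}a<\operatorname{osc}U_t\le2^{-j}a\}.$$

*Each $J_j$ is an interval, and the following statements hold.*

1. *If $W$ is superharmonic on $J_j$ and its values on $C\times J_j$ lie in an interval of length $a'$, then $\mathcal V_{C,J_j}(W)\le11Ka'$.*
2. *$\mathcal V_{C,J_j}(U)\le11K2^{-j}a$ and $\mathcal V_{C,[N']}(U)\le22Ka$.*

*Proof.* On $C$, every entry of $U_{t-1}$ is an average of entries of $U_t$. The intervals $[\min_CU_t,\max_CU_t]$ therefore increase with $t$. So $J_j$ is an interval, and the values of $U$ on $C\times J_j$ lie in an interval of length $2^{-j}a$.

For the first statement, write $J_j=[t_0,t_1]$. After affine rescalings, $U$ and $W$ take values in $[0,1]$ on $C\times J_j$, and $\operatorname{osc}U_t>1/2$ for $t\in J_j$. Start the chain in $C$ at a time $s<t_1$. The term $t=t_0$, if present, contributes at most 1.

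Let $\rho_0=\max(s,t_0)$. Let $\rho_{l+1}$ be the first $t>\rho_l$ with $|U_t(X_t)-U_{\rho_l}(X_{\rho_l})|>1/4$, capped at $t_1$. The increments of the martingale $U_t(X_t)$ over these pieces are orthogonal, and their total variance is at most $1/4$. Every nonempty piece except possibly the last has squared increment greater than $1/16$. The expected number of nonempty pieces is thus at most 5.

For $\rho_l<t<\rho_{l+1}$, the state $X_t$ belongs to

$$\{i\in C:|U_t(i)-U_{\rho_l}(X_{\rho_l})|\le1/4\}.$$

This set is determined by $t$ and $\mathcal F_{\rho_l}$. It is a proper subset of $C$, because $\operatorname{osc}U_t>1/2$. Hence $W_t(X_t)$ has width at most $|C|-1\le k$ on each piece. By (10) and Proposition 4.1, the total is at most $1+5\cdot2K\le11K$.

For the second statement, take $W=U$ and sum over $j$. Times outside $\bigcup_jJ_j$ have $\operatorname{osc}U_t=0$ and contribute nothing. □

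*Proof of Theorem 4.1.* By (9) and Lemmas C.3 and C.4, $\mathcal V(V)\le24K$. Then (4) and Lemma C.3 give

$$\mathcal V_o(\dot V)\le2\cdot48K\cdot2K=192K^2.$$

Fix a closed class $C$, and let $J_j$ be the intervals of Lemma C.4 for $U=V$ and $a=1$. Outside these intervals, $b_t=0$ on $C$ by Proposition 2.1. Thus, on $C$,

$$\dot V=\sum_{j\ge0}\big(W^{J_j,+}-W^{J_j,-}\big).$$

Let $W$ be one of the two sequences belonging to a nonempty $J_j=[t_0,t_1]$. By Proposition 2.1 and Lemma C.4, on $C$ we have

$$0\le W\le2\mathcal V_{C,J_j}(V)\le a_j:=22K2^{-j}.$$

We bound $\mathcal V_{C,[N]}(W)$ over three ranges of time.

- The sequence $(W_0,\dots,W_{t_0-1})$ is harmonic. By the second part of Lemma C.4, times $t<t_0$ contribute at most $22Ka_j$.
- By the first part of Lemma C.4, times in $J_j$ contribute at most $11Ka_j$.
- For $t>t_1$, we have $W_t=0$.

Summing over $j$ and both signs gives $\mathcal V_{C,[N]}(\dot V)\le4\cdot33\cdot22K^2=2904K^2$. By (9), $\mathcal V(\dot V)\le3096K^2\le4(28K)^2$. Proposition 2.2 with $B=28K$ yields $L\le10^5\tau K^2$. □

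## D Proofs for Section 5

Assume that $G$ has all self-transitions, and fix $ab\in A$ with $a\ne b$. A *move* is a map $\psi:S\to S$ with $(i,\psi(i))\in A$ for all $i$. A *toss* sends $a$ to $b$ with probability $\pi$, leaves it at $a$ otherwise, and fixes all other states. A *program* is a finite sequence of moves and independent tosses. When we describe a move, states that are not mentioned are fixed.

**Lemma D.1.** *Suppose that a program of length $\ell\le\lceil T/2\rceil$, started in a given state, ends in state $z$ with probability $F(\pi)$, where $F'(1/2)\ne0$. Then there is an instance of the form in Theorem 5.1 whose Hessian has norm at least $\tau F'(1/2)^2/100$ at a point where $f=0$.*

*Proof.* Pad the program to length $T$ with identity moves, and give every transition two coefficients. If step $t$ is a toss, set $x_{ab}^{(t)}=(0,1)$. Set $x_{ij}^{(t)}=(0,0)$ for every other transition that step $t$ uses, including self-transitions. Set $x_{ij}^{(t)}=(-1,0)$ for the unused transitions. Take $\beta_{ab}=(\lambda,\theta)$, and $\beta_{ij}=(\lambda,0)$ otherwise.

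The three kinds of weights are $g(\theta)$, $g(0)$, and $\delta=g(-\lambda)$. Each $p_z^{(t)}$ is a smooth function of $(\theta,\delta)$ near $(0,0)$. For $\delta=0$ and $t\ge\ell$, it equals $F(\pi(\theta))$, where $\pi(\theta)=g(\theta)/(g(0)+g(\theta))$. For each of the three functions,

$$\pi(0)=\tfrac12,\qquad\pi'(0)=\frac{g'(0)}{4g(0)}\ge\tfrac18,\qquad\lim_{\lambda\to\infty}g(-\lambda)=0.$$

So for large $\lambda$, we have $|\partial_\theta p_z^{(t)}|\ge|F'(1/2)|/10$ at $\theta=0$ for all $\ell\le t\le T$.

Observe state $z$ at the last $\tau$ times. At least $\tau/2$ of them are at least $\ell$. Use the outputs at $\theta=0$ as targets. At that point $f=0$, and $\partial_\theta^2f=2\sum_{(z,t)\in D}(\partial_\theta p_z^{(t)})^2\ge\tau F'(1/2)^2/100$. □

A single toss has $F(\pi)=\pi$, so the bound $\tau/100$ is always available.

*Proof of Theorem 5.1, part 1.* A single toss suffices if $T<8$. Otherwise, put $k=\lfloor T^{1/3}/2\rfloor\ge T^{1/3}/4$. Label $2k+1$ states other than $a,b$ by $-k,\dots,k$, and start at 0.

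The program has $k^2$ rounds. In round $r$, for each $j$ with $|j|<k$ and $j\equiv r-1\pmod 2$, it performs three steps: move $j$ to $a$; toss; move $a$ to $j-1$ and $b$ to $j+1$. By parity, each round performs exactly one step of a random walk stopped at $\pm k$. A final move sends all positive positions to $z=b$. The length is at most $3k^3+1\le T/2$.

Let $Y$ be the position after the last round, so that $F(\pi)=\mathbb P(Y>0)$. At $\pi=1/2$, the probability of a path has logarithmic derivative $2Y$. By symmetry,

$$F'(1/2)=2\,\mathbb E[Y\mathbf 1\{Y>0\}]=\mathbb E|Y|\ge\mathbb EY^2/k.$$

Let $\alpha=\mathbb P(|Y|=k)$. Then $\mathbb EY^2\ge\alpha k^2$. By optional stopping, $\mathbb EY^2$ also equals the expected number of steps of the walk, which is at least $(1-\alpha)k^2$. Hence $F'(1/2)\ge k/2\ge T^{1/3}/8$, and Lemma D.1 applies. □

For part 2, we need to route probability mass within an arbitrary diagram.

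**Lemma D.2.** *If $\kappa\ge1$, there are distinct states $v_0,\dots,v_{\kappa+1}$ with $v_0v_1\in A$ and the following property. For each $j\in[\kappa]$, some composition $\Phi_j$ of at most $4(\kappa+2)^2$ moves satisfies*

$$\Phi_j(v_0)=v_{j+1},\qquad\Phi_j(v_j)=v_0,\qquad\Phi_j(v_l)=v_l\quad(l>j).$$

*Proof.* Let $C$ be a class attaining $\kappa$, so $|C|\ge2$. If $C$ is closed, we use its $\kappa+2$ states. If it is open, we fix a transition $yz$ with $y\in C$ and $z\notin C$, and use $C\cup\{z\}$. Let $\bar G$ be the simple undirected graph underlying the transitions within $C$.

**Step 1: Edges can be used in both directions.** Let $[i\to j]$ be the map that sends $i$ to $j$ and fixes all other states. For every edge $\{i,j\}$ of $\bar G$, this map is a composition of at most $|C|$ moves (compare [9]).

This is clear if $ij\in A$. Otherwise $ji\in A$, and this transition lies on a simple directed cycle of length $m\le|C|$. First advance every state of the cycle except $i$ by one position. Then rotate the whole cycle forward $m-1$ times. The result is $[i\to j]$.

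**Step 2: Ordering the states.** We choose a spanning tree of $\bar G$ rooted at $v_0$, and list parents before their children. In the open case, $z$ is listed last, as a child of $y$. We arrange that $v_0v_1\in A$ and that each $j\in[\kappa]$ satisfies one of the following conditions:

- (i) $v_j$ is not the parent of $v_{j+1}$;
- (ii) $v_0$ has at least three children among $v_1,\dots,v_j$.

*Case 1.* Suppose that some vertex of $\bar G$ has at least three neighbors. Take it as $v_0$. By strong connectivity it has an out-neighbor $v_1\in C\setminus\{v_0\}$. Let $v_2,v_3$ be two other neighbors, make all three children of $v_0$, and extend the tree one vertex at a time. Then (i) holds for $j\le2$, and (ii) holds for $j\ge3$.

*Case 2.* Otherwise $\bar G$ is a path or a cycle. Take a spanning path. Label it by consecutive integers so that its labels form an initial segment of $0,1,-1,2,-2,\dots$, and list the states in that order. There are two such labelings, which are mirror images.

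At least one labeling has $v_0v_1\in A$. If $|C|$ is even, orient the middle edge along a transition. If $|C|$ is odd, the middle vertex has an out-neighbor among its two neighbors.

In the open case we also ensure that $y$ is not the last listed state of $C$, which is an endpoint of the path. If $\bar G$ is a cycle, choose the spanning path with $y$ in its interior. If $\bar G$ is a path, strong connectivity makes each edge a transition in both directions. Both labelings are then allowed, and one of them works. Consecutive states of $C$ after $v_0$ lie on opposite sides of $v_0$, so (i) holds for all $j$.

**Step 3: Routing.** To *slide* from $v$ to $v'$, compose the edge maps along the tree path from $v$ to $v'$. This sends every vertex of that path to $v'$ and fixes all other states.

If (i) holds, slide from $v_0$ to $v_{j+1}$, and then from $v_j$ to $v_0$. The first path avoids $v_j$, so this gives $\Phi_j$.

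If (i) fails, then $v_j$ and $v_{j+1}$ lie in the same branch at $v_0$. By (ii), $v_0$ has two children $w,w'\in\{v_1,\dots,v_j\}$ outside that branch. Slide from $v_0$ to $w$, from $v_j$ to $w'$, from $w$ to $v_{j+1}$, and from $w'$ to $v_0$.

In both cases, all paths lie in $\{v_0,\dots,v_{j+1}\}$, and $v_{j+1}$ occurs only as a destination. So $v_l$ is fixed for $l>j$, and the edge $yz$ is used only toward $z$. Each slide takes at most $(\kappa+2)^2$ moves. □

*Proof of Theorem 5.1, part 2.* Put $\alpha=\ln T/(7(\kappa+1))$. If $\kappa=0$ or $\alpha<1$, the claimed bound is at most $10^{-5}\tau$, and a single toss suffices. So assume $\kappa\ge1$ and $\alpha\ge1$.

Use the states of Lemma D.2, with tosses on $v_0v_1$. Let $\Pi_1$ consist of $\nu_1$ tosses. For $j\in[\kappa]$, let $\Pi_{j+1}$ consist of $\nu_{j+1}$ repetitions of the block "$\Pi_j$, then $\Phi_j$". The integers $\nu_j$ are chosen below.

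By induction, $\Pi_j$ fixes $v_l$ for $l>j$. Started from $v_0$, it ends at $v_0$ with some probability $F_j(\pi)$, and at $v_j$ otherwise. Indeed, if this holds for $j$, then one block sends $v_0$ to $v_{j+1}$ with probability $F_j$, returns it to $v_0$ otherwise, and fixes $v_l$ for $l>j$. This also gives

$$F_0(\pi):=\pi,\qquad F_{j+1}=(1-F_j)^{\nu_{j+1}}\quad(0\le j\le\kappa).$$

From now on, all values are taken at $\pi=1/2$. Put $\alpha_1=\dots=\alpha_\kappa=\alpha$ and $\alpha_{\kappa+1}=1$, and choose $\nu_{j+1}=\lceil\alpha_{j+1}/F_j\rceil$. Since $e^{-2x}\le1-x\le e^{-x}$ on $[0,1/2]$, induction gives

$$e^{-3\alpha_j}\le F_j\le e^{-\alpha_j}\le\tfrac12\qquad(1\le j\le\kappa+1).$$

In particular, $\nu_j\le\alpha e^{3\alpha}+1\le e^{4\alpha}$. The length of $\Pi_{\kappa+1}$ is therefore at most

$$\big(1+4\kappa(\kappa+2)^2\big)e^{4\alpha(\kappa+1)}\le4(\kappa+2)^3e^{4\alpha(\kappa+1)}\le\tfrac12e^{7\alpha(\kappa+1)}=T/2,$$

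where we used $2(\kappa+2)\le e^{\kappa+1}$.

Finally, differentiating the recursion gives

$$\frac{|F_{j+1}'|}{F_{j+1}}=\frac{\nu_{j+1}|F_j'|}{1-F_j}\ge\alpha_{j+1}\frac{|F_j'|}{F_j}.$$

Since $F_0'/F_0=2$ and $F_{\kappa+1}\ge e^{-3}$, we obtain $|F_{\kappa+1}'|\ge2e^{-3}\alpha^\kappa$. Lemma D.1, with observed state $v_0$, gives a Hessian norm of at least $10^{-5}\tau\alpha^{2\kappa}$. The result follows because $1+\ln T/(\kappa+1)=1+7\alpha\le8\alpha$. □
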